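# Reach in time: How fast populations win repeated games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a repeated population game, a coalition of unknown size $N$ plays a stage game round after round, and must reach a winning outcome whatever $N$ is. For games given by a labelled finite automaton, Bertrand, Bouyer, Lapointe and Mascle proved that deciding whether a winning strategy exists is PSPACE-complete. We determine, in the same model, how long winning takes. Whenever a winning strategy exists, the optimal number of rounds needed to win for all sizes up to $N$ is $\Theta(1)$, $\Theta(\log N)$, or $\Theta(N^{1/d})$ for a positive integer $d$ that is at most the number of states plus one. A single strategy achieves this rate for all $N$, and every rate in the list occurs. The rate can be computed in polynomial space. Recognising any given rate in the list is PSPACE-complete, even among games known to be winnable.

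## 1 Introduction

**Repeated games.** In a repeated game, the players choose actions simultaneously at every round, and a fixed utility function evaluates their joint choice. Some outcomes may be absorbing, as in the Big Match [8]: they settle the payoff for good. With one absorbing outcome for victory and one for defeat, we obtain a reachability objective. We can then ask whether the players can win, and after how many rounds.

**Games with arbitrarily many players.** Several models treat the number of agents as an unknown parameter, among them concurrent parameterized games [5, 6] and population control [7, 9]. Bertrand, Bouyer, Lapointe and Mascle [3, 4] introduced a repeated game of this kind. One finite automaton, whose transitions are good, neutral or bad, describes the utility functions for all population sizes. Their problem, called ReachTogether in [3] and WinPop in [4], asks whether one strategy wins for every size. They characterise its positive instances through a finite semigroup and prove it PSPACE-complete. Their characterisation does not distinguish a game won in two rounds from one in which $N$ players need $N$ rounds.

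**Asymptotic classifications.** For some finitely described systems, the possible growth rates of a resource form a short, computable list. The termination time of a vector addition system with states is $\Theta(N^k)$ for an integer $k$, or at least exponential [12]. The distributed complexity of a locally checkable problem on regular trees is $O(\log N)$ or $\Theta(N^{1/k})$ [2]. To our knowledge, no such classification was known for repeated population games.

**Contributions.** We strengthen the PSPACE-completeness theorem of [3, 4] to a determination of the optimal winning time. Informally, a game has *rate* $\tau$ if some winning strategy wins for $N$ players within $O(\tau(N))$ rounds, while every winning strategy needs $\Omega(\tau(N))$ rounds for a constant fraction of the sizes up to $N$. The constants depend on the game.

**Theorem 1.** *Consider reachability repeated games for populations, given by labelled automata.*

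1. *If a game with $n$ states has a winning strategy, then its rate is $1$, $\log N$, or $N^{1/d}$ for an integer $1\le d\le n+1$.*
2. *In polynomial space, one can decide whether a winning strategy exists and, if so, compute the rate.*
3. *Each of the rates $1$, $\log N$ and $N^{1/d}$ ($d\ge1$) occurs. For each of them, deciding whether a game has this rate is PSPACE-complete, even under the promise that a winning strategy exists.*

Our main tool is a *$d$-barrier*, a chain of periodic sets of population sizes with certain closure properties. A $d$-barrier forces $\Omega(N^{1/d})$ rounds. In a winnable game with no $d$-barrier, $O(N^{1/(d+1)})$ rounds suffice.

We use the theorem of [3, 4] only for the existence test in item 2. We also take from [3] one example and its way of reading and writing with bad and good transitions. Obtaining an exponent by successive refinements of strongly connected components is in the spirit of [2, 12]. The merging of intervals in our lower bound resembles the rectangles process of bootstrap percolation [1].

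## 2 Winning times in repeated games for populations

### 2.1 Notations

All intervals are intervals of integers. A *component* is a strongly connected component. Constants, including those hidden in $O(\cdot)$, may depend on the automaton, but not on the population size or the number of moves.

For an automaton with $n$ states we set
$$p=(n^2)!\qquad\text{and}\qquad \ell=np .$$
The powers of a Boolean $n\times n$ matrix $M$ are periodic from exponent $(n-1)^2+1$ on, with a period dividing $\mathrm{lcm}(1,\dots,n)$ (see [10]). Hence
$$M^{m+p}=M^m\quad\text{for all } m\ge p. \tag{1}$$

### 2.2 Description of the setting

**Population games.** We use the formulation of [3, 4] in terms of paths. An *instance* is a deterministic finite automaton with a set $Q$ of $n$ states and an initial state $q_{\rm init}$. Each transition is labelled good ($\checkmark$), neutral ($-$) or bad ($\times$). Letters play no role, and in our constructions every transition has its own letter.

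A *move* is an infinite path from $q_{\rm init}$. Its $m$-th transition is at *position* $m$, between the *cuts* $m-1$ and $m$. The label at position $m$ is the outcome of the round when there are $m$ players. A move thus has good, neutral and bad positions.

A sequence of moves is *legal* if every bad position of a move is a good position of an earlier move. A legal sequence *wins* the good positions of its moves. A *winning strategy* is an infinite legal sequence that wins all positions. An instance is *positive* if it has a winning strategy.

**Theorem 2 ([3, 4]).** *Deciding whether an instance is positive is PSPACE-complete.*

**Winning times.** For $X\subseteq\mathbb Z$, let $\mathrm{cost}(X)$ be the least length of a finite legal sequence that wins all positive elements of $X$, or $\infty$ if there is none. Legal sequences can be concatenated, so cost is subadditive. In a positive instance, finite sets have finite cost. We write $T(N)=\mathrm{cost}([1,N])$.

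**Definition 3.** An instance has *rate* $\tau$ if the following two conditions hold.

- Some winning strategy wins position $N$ within its first $O(\tau(N))$ moves.
- There is $\varepsilon>0$ such that, for all large $N$, every legal sequence of at most $\varepsilon\tau(N)$ moves fails to win at least $\varepsilon N$ positions of $[1,N]$.

In that case $T(N)=\Theta(\tau(N))$.

**Problem definition.**

> **ReachRate**
> **Input:** A labelled deterministic finite automaton.
> **Output:** Its rate if it is positive, and "negative" otherwise.

## 3 Playing fast in repeated population games

### 3.1 Examples

We describe automata by their *branches*. A fresh initial state receives copies of the first transitions of all branches, so each move follows one branch.

**Example 4.** The *slow branch*, taken from [3], has a bad loop, followed by a good transition to a state with a neutral loop. Its moves have labels $\times^m\checkmark-^\omega$ or $\times^\omega$. On its own it gives $T(N)=N$. With a second branch consisting of a good loop, it gives $T(N)=1$.

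**Example 5.** Take the slow branch and a branch with two states, *loaded* (where it starts) and *spent*. Both have a neutral loop. A good transition leads from loaded to spent, and a bad transition leads back.

If $x$ positions are won, the next move wins at most $x+1$ new ones. So $k$ moves win at most $2^k-1$ positions. Conversely, within $[1,2^k-1]$, let the $i$-th move be good at the odd multiples of $2^{k-i}$ and bad at the even multiples. These $k$ moves form a legal sequence and win the whole interval. Hence $T(N)=\lceil\log_2(N+1)\rceil$.

**Example 6.** Fix $d\ge1$. Group the positions into *cells* of $d$ consecutive positions, and call the $j$-th position of a cell its *track* $j$. The automaton $\mathcal X_d$ has the slow branch, a clean-up branch with labels $(\checkmark^{d-1}\times)^*-^\omega$ or $(\checkmark^{d-1}\times)^\omega$, and branches $1,\dots,d$.

Branch $j$ remembers the current track and a mode, initially loaded. It can always take a neutral transition and keep its mode. On track $j$, a good transition leads from loaded to spent. If $j\ge2$, then on track $j-1$ a bad transition leads from spent to loaded.

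We win the first $k^d$ cells in $d$ phases of $k$ moves, followed by one clean-up move. Phase $j$ uses branch $j$ to win track $j$ in the cells whose index is a multiple of $k^{d-j}$. It spends one move on each residue of these indices modulo $k^{d-j+1}$. For $j=1$, such a move is good only once. For $j\ge2$, it reloads between consecutive targets at a position won in phase $j-1$. Thus $T(N)=O(N^{1/d})$. Example 11 and Theorem 12 will give the matching lower bound.

### 3.2 First bounds

**Lemma 7.** *Consider a positive instance.*

1. *$T(N)=O(N)$.*
2. *Let $\tau$ be $\log N$ or $N^{1/d}$. If $T(N)=O(\tau(N))$, then some winning strategy wins every position $N$ within $O(\tau(N))$ moves.*

*Proof.* Take a shortest legal sequence winning $[1,2p]$, and let $t\ge1$. By (1), we can replace the first $p$ transitions of each move by a path of length $tp$ with the same ends. All later labels are shifted by $(t-1)p$. Once $[1,tp]$ is won, the new sequence can therefore be played, and it wins $(tp,(t+1)p]$. So $T((t+1)p)\le T(tp)+T(2p)$, which proves item 1.

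For item 2, concatenate optimal sequences for $[1,N_1],[1,N_2],\dots$. Take $N_i=2^{2^i}$ for the logarithm and $N_i=2^i$ for the roots. In both cases $\tau(N_i)$ is a geometric sequence. ∎

## 4 Deciding how fast populations win

We fix an instance. We first group positions by their residue modulo $p$. We then define barriers and show that they determine the rate.

### 4.1 The cylinder: a periodic view on moves

The *class* of an integer is its residue in $\mathbb Z_p$. For $X\subseteq\mathbb Z_p$, we write $\widehat X$ for the set of integers whose class is in $X$.

The *cylinder* is a graph on the $\ell$ nodes $Q\times\mathbb Z_p$. For each transition $q\to q'$ and each class $c$, it has an edge $(q,c-1)\to(q',c)$, of class $c$, with the label of the transition. The graph $G_X$ is obtained by deleting the bad edges whose class is not in $X$. A node is *$X$-recurrent* if it lies on a cycle of $G_X$. Every path of $G_X$ with $\ell$ edges visits such a node. The length of every cycle is a multiple of $p$.

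A node $(q,c)$ is *accessible* if the automaton has a path from $q_{\rm init}$ to $q$ of some length $m\ge p$ of class $c$. By (1), it then has one of every such length. Successors of accessible nodes are accessible.

A path starting at $(q,c)$ can be *placed* at any cut $a\in\mathbb Z$ of class $c$. Its $i$-th edge is then at position $a+i$. Moves are the infinite paths from $(q_{\rm init},0)$, placed at cut $0$.

A set $S\subseteq\mathbb Z_p$ is *stable* if every good edge on a cycle of $G_S$ through an accessible node has its class in $S$. There is a least stable set $S_0$. It is obtained from $\emptyset$ by adding, one at a time, the class of an edge that violates this condition.

**Lemma 8.**

1. *Let $S$ be stable. A legal sequence of $k$ moves wins fewer than $(p+\ell+1)^k$ positions outside $\widehat S$. Each of its moves visits $S$-recurrent nodes infinitely often.*
2. *In a positive instance, $\widehat{S_0}$ has finite cost.*

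*Proof.* Suppose that $x<\infty$ positions outside $\widehat S$ are won before a move $\pi$. Remove from $\pi$ its first $p$ edges and its bad edges outside $\widehat S$. There remain at most $x+1$ paths of $G_S$, all through accessible nodes. The last one is infinite, so it visits $S$-recurrent nodes infinitely often. By stability, a good edge outside $\widehat S$ on one of these paths joins two different components of $G_S$. Each path has fewer than $\ell$ such edges. So $\pi$ adds at most $p+\ell(x+1)$ to $x$, and item 1 follows by induction.

For item 2, suppose that $\widehat X$ has finite cost. Consider a cycle of $G_X$ of length $\lambda$, through an accessible node $v$, with a good edge of class $c$. First win $\widehat X$ and $[1,p+\lambda]$. Then, for each cut $a\in[p,p+\lambda)$ of the class of $v$, play a move that reaches $v$ at cut $a$ and repeats the cycle forever. These moves win all but finitely many positions of class $c$. Hence $\widehat{X\cup\{c\}}$ has finite cost. ∎

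### 4.2 Barriers as witnesses of slowness

We think of a set $B$ of classes as a background that is already won on a long interval. At a $B$-recurrent node, a move can wait by looping, and so choose where to act next.

**Definition 9.** Let $S\subseteq B\subseteq D_1\subseteq\mathbb Z_p$. An *anchor* is an accessible $B$-recurrent node from which a path of $G_{D_1}$ leads to an $S$-recurrent node. Let $B\subseteq D\subseteq D_1$.

- A *$D$-excursion* is a placed finite path of $G_D$ whose two ends are anchors in the same component of $G_D$.
- A set $Y\subseteq\mathbb Z$ is *$D$-closed* if every $D$-excursion with all its bad positions in $Y$ has all its good positions in $Y$. The least $D$-closed superset of $Y$ is $\mathrm{Cl}_D(Y)$.
- A *$D$-derivation from $Y$* is a finite sequence of $D$-excursions in which every bad position is in $Y$ or is a good position of an earlier excursion. It *yields* the elements of $Y$ and all its good positions.

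Thus $\mathrm{Cl}_D(Y)$ is the set of positions yielded by derivations from $Y$. All these notions are invariant under translation by multiples of $p$. The condition on components will allow one move to repeat an excursion many times: between repetitions, it returns to the first anchor on a stretch where $\widehat D$ is won.

**Definition 10.** For $d\ge1$, a *$d$-barrier* is a chain $S\subseteq B\subseteq D_d\subseteq\dots\subseteq D_1\subseteq\mathbb Z_p$, with $B\ne\mathbb Z_p$, that satisfies the following conditions.

- **(B1)** $S$ is stable.
- **(B2)** Every good edge on a path of $G_{D_1}$ from an accessible $B$-recurrent node to an $S$-recurrent node has its class in $D_1$.
- **(B3)** $\widehat{D_{j+1}}$ is $D_j$-closed for $1\le j<d$.
- **(B4)** There are $D_d$-closed sets $Y^+,Y^-$ with $\widehat B\subseteq Y^\pm\subseteq\widehat{D_d}$. The set $Y^+$ agrees with $\widehat{D_d}$ near $-\infty$ and with $\widehat B$ near $+\infty$. The set $Y^-$ agrees with $\widehat B$ near $-\infty$ and with $\widehat{D_d}$ near $+\infty$.

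Informally, $D_1$ contains the classes in which a distant position can be won quickly. The set $D_{j+1}$ contains those that can be won simultaneously in all gaps between won stretches of $\widehat{D_j}$. Condition (B4) says that $D_d$-excursions spread wins only a bounded distance from a stretch of $\widehat{D_d}$.

**Example 11.** For $\mathcal X_d$, take $S=B=\emptyset$, and let $D_i$ be the set of classes on tracks $i,\dots,d$. (Here $d$ divides $p$.) Every cycle with a good edge has a bad edge, so (B1) holds. Condition (B2) is trivial.

A $D_i$-excursion with a good edge lies in some branch $j$, and its component contains a reloading edge. Hence $j-1\ge i$, and its good positions are on a track $j\ge i+1$. This gives (B3). It also shows that $D_d$-excursions have no good edge, so every set is $D_d$-closed and (B4) holds. Thus $\mathcal X_d$ has a $d$-barrier.

### 4.3 Using barriers to determine the rate

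**Theorem 12 (Barrier to lower bound).** *Given a $d$-barrier, every legal sequence of $k$ moves wins $O(k^d)$ positions outside $\widehat B$.*

*Sketch of proof.* We cover the won positions outside $\widehat B$, up to bounded margins, by intervals with levels $0,\dots,d$. Between two intervals of level less than $j$, a move follows $G_{D_j}$, so it changes component a bounded number of times. Only changes of component create intervals or lower their levels. After $k$ moves there are therefore $O(k^j)$ intervals of level at most $j$. By (B4), an interval of level $d$ need not grow unless the move changes component there. So each move adds $O(k^{d-1})$ to the total length. The full proof is in Appendix A. ∎

For the converse, we associate a *canonical chain* with every $B\supseteq S_0$. Let $S=S_0$, and let $D_1$ be the least superset of $B$ satisfying (B2). This fixes the anchors. Define $D_{j+1}$ by
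$$\widehat{D_{j+1}}=\mathrm{Cl}_{D_j}(\widehat B).$$
The right-hand side is periodic, by translation invariance.

**Lemma 13.** *In the canonical chain, $\widehat{D_j}$ is $D_j$-closed and $D_{j+1}\subseteq D_j$ for all $j\ge1$. Moreover, $D_{n+1}=D_{n+2}$.*

*Proof.* A $D_1$-excursion extends within $G_{D_1}$ to an $S_0$-recurrent node, so $\widehat{D_1}$ is $D_1$-closed by (B2). If $\widehat{D_j}$ is $D_j$-closed, then $D_{j+1}\subseteq D_j$. Every $D_{j+1}$-excursion is then a $D_j$-excursion, so $\widehat{D_{j+1}}$ is $D_{j+1}$-closed.

For anchors $x,y$, write $x\sim_j y$ if they lie in the same component of $G_{D_j}$. A path with its bad positions in $\widehat{D_{j+1}}$ automatically lies in $G_{D_j}$. Hence $\widehat{D_{j+1}}$ is also the closure of $\widehat B$ under all placed paths of the cylinder that join $\sim_j$-equivalent anchors. In particular, $\sim_j$ determines $D_{j+1}$.

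All nodes on a cycle of $G_B$ through an anchor are anchors, and one of them lies in $Q\times\{0\}$. So $\sim_j$ has at most $n$ equivalence classes. Since $\sim_{j+1}$ refines $\sim_j$, the two coincide for some $j\le n$. Then $D_{j+1}=D_{j+2}$, and the chain is constant from there on. ∎

For $d\ge1$, the canonical candidates for (B4) are
$$Y_d^+=\mathrm{Cl}_{D_d}\big(\widehat B\cup(\widehat{D_d}\cap(-\infty,0])\big),\qquad Y_d^-=\mathrm{Cl}_{D_d}\big(\widehat B\cup(\widehat{D_d}\cap[1,\infty))\big).$$
Both lie between $\widehat B$ and $\widehat{D_d}$, by Lemma 13. Let $F_d^\pm$ be the set of classes entirely contained in $Y_d^\pm$. By translation invariance, $Y_d^+-p\subseteq Y_d^+$. So $Y_d^+$ agrees with $\widehat{F_d^+}$ near $+\infty$. Symmetrically, $Y_d^-$ agrees with $\widehat{F_d^-}$ near $-\infty$.

**Proposition 14.** *Let the instance be positive, let $B\supseteq S_0$, and write $b(N)=\mathrm{cost}(\widehat B\cap[1,N])$. For the canonical chain of $B$ and every fixed $d\ge1$:*

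1. *$\mathrm{cost}(\widehat{D_{n+1}}\cap[1,N])\le b(4N)+O(\log N)$;*
2. *$\mathrm{cost}(\widehat{F_d^\pm}\cap[1,N])\le b(8N)+O(N^{1/(d+1)})$.*

*Sketch of proof.* Once the background is won, any position of $\widehat{D_1}$ costs $O(1)$ moves. If short stretches of $\widehat{D_j}$ are won at spacing $s$, then $O(k)$ moves win stretches of $\widehat{D_{j+1}}$ at spacing $s/k$. For $j=n+1$, we repeat this with $k=2$ and obtain item 1. For item 2, take $k\approx N^{1/(d+1)}$. After $d$ phases, stretches of $\widehat{D_d}$ are won at spacing $O(k)$. Another $O(k)$ moves spread $\widehat{F_d^\pm}$ across all the gaps. The full proof is in Appendix B. ∎

**Theorem 15 (No barrier to strategy).** *Consider a positive instance. If it has no $d$-barrier, then $T(N)=O(N^{1/(d+1)})$. If it has no $(n+1)$-barrier, then $T(N)=O(\log N)$.*

*Proof.* Let $B$ be the set of classes whose positions in $[1,N]$ have cost $O(N^{1/(d+1)})$. It contains $S_0$ by Lemma 8. Its canonical chain satisfies (B1)–(B3). Proposition 14 gives $F_d^\pm=B$, so the sets $Y_d^\pm$ witness (B4). If there is no $d$-barrier, then $B=\mathbb Z_p$, which proves the first claim.

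Now let $B$ be the set of classes with cost $O(\log N)$ instead. Proposition 14 gives $D_{n+1}=B$. By Lemma 13, (B4) holds for $d=n+1$ with $Y^\pm=\widehat B$. If there is no $(n+1)$-barrier, then again $B=\mathbb Z_p$. ∎

We can now prove item 1 of Theorem 1 in a precise form.

**Theorem 16.** *Consider a positive instance.*

- *If $S_0=\mathbb Z_p$, its rate is $1$.*
- *If $S_0\neq\mathbb Z_p$ and there is no $(n+1)$-barrier, its rate is $\log N$.*
- *Otherwise its rate is $N^{1/d}$, where $d\le n+1$ is least such that a $d$-barrier exists.*

*Proof.* In the first case, Lemma 8 gives a finite legal sequence that wins all positions.

In the second case, $T(N)=O(\log N)$ by Theorem 15. At least $\lfloor N/p\rfloor$ positions of $[1,N]$ lie outside $\widehat{S_0}$. By Lemma 8, for small $\varepsilon$, at most $\sqrt N$ of them are won in $\varepsilon\log N$ moves.

In the third case, $T(N)=O(N^{1/d})$. This is Lemma 7 if $d=1$, and Theorem 15 applied to $d-1$ otherwise. At least $\lfloor N/p\rfloor$ positions of $[1,N]$ lie outside the set $\widehat B$ of a $d$-barrier. By Theorem 12, only $O(\varepsilon^dN)$ of them are won in $\varepsilon N^{1/d}$ moves.

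In the last two cases, Lemma 7 turns the bound on $T$ into a single strategy. ∎

## 5 The complexity of ReachRate

### 5.1 Complexity upper bound

A barrier has exponential size, but it can be guessed and checked one class at a time, as is usual for periodically specified problems [11].

**Proposition 17.** *ReachRate can be solved in polynomial space.*

*Proof.* By Theorems 2 and 16, it suffices to decide whether a stable set other than $\mathbb Z_p$ exists, and whether a $d$-barrier exists for a given $d\le n+1$. We give a nondeterministic algorithm for the second question, which includes the checks needed for the first. Savitch's theorem then concludes.

The algorithm sweeps $c=0,\dots,p$ with a binary counter of $O(n^2\log n)$ bits. It guesses the membership of each class in the sets of the chain, checks the inclusions, and records whether some class is outside $B$. It retains only the data for the current cut, the previous cut and cut $0$.

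*Reachability.* For each set $X$ of the chain, let $L_c^X$ and $R_c^X$ be the relations on $Q$ given by the placed paths of $G_X$ from cut $0$ to cut $c$, and from cut $c$ to cut $p$. They are guessed and verified exactly, using their one-step recurrences and $L_0^X=R_p^X=\mathrm{Id}$. Put $P^X=R_0^X$. Products of relations are read from left to right.

- The node $(q,c)$ is $X$-recurrent if and only if $R_c^X(P^X)^*L_c^X$ relates $q$ to itself.
- An edge $(q,c-1)\to(q',c)$ of $G_X$ is on a cycle if and only if $R_c^X(P^X)^*L_{c-1}^X$ relates $q'$ to $q$.
- The node $(q,c)$ reaches an $S$-recurrent node in $G_{D_1}$ if and only if $R_c^{D_1}(P^{D_1})^*$ relates $q$ to some $q'$ such that $(q',0)$ is $S$-recurrent.

Accessibility is computed by repeated squaring. So we know the anchors at each cut, and we can check (B1). The $D$-excursions are the placed paths between anchors all of whose edges lie on cycles of $G_D$.

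*Closure conditions.* Each closure condition in (B2)–(B4) has the following form: every good edge on a path of permitted edges from a source to a target has its position in a set $Y$. For the $D$-closedness of $Y$, the sources and targets are the anchors. An edge is then permitted if it lies on a cycle of $G_D$ and, in case it is bad, its position is in $Y$.

Such a condition holds if and only if the cuts $m$ can be annotated by sets $f_m,g_m\subseteq Q$ that satisfy three local constraints:

- the sets $f_m$ contain the sources and are closed forwards under permitted edges;
- the sets $g_m$ contain the targets and are closed backwards under permitted edges;
- if a permitted good edge leads from $f_{m-1}$ to $g_m$, then $m\in Y$.

For (B2) and (B3), the least annotation has period $p$. It is guessed during the sweep, with equal values at cuts $0$ and $p$.

*Condition (B4).* We treat $Y^+$; the other set is symmetric. A *block* is a set between $\widehat B\cap[1,p]$ and $\widehat{D_d}\cap[1,p]$, with an annotation of the cuts $0,\dots,p$ that satisfies the local constraints. It is *stationary* if its two end annotations are equal.

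We claim that $Y^+$ exists if and only if there is a list of at most $2n+2$ blocks such that:

- consecutive blocks have matching end annotations;
- the first block is stationary and carries $\widehat{D_d}\cap[1,p]$;
- the last block is stationary and carries $\widehat B\cap[1,p]$.

Given such a list, we obtain $Y^+$ by repeating the first block to the left and the last block to the right.

Conversely, suppose that $Y^+$ exists. Let $Y=\mathrm{Cl}_{D_d}(\widehat B\cup(\widehat{D_d}\cap(-\infty,0]))$. This set is contained in a translate of $Y^+$, so it is also a witness. Since $Y-p\subseteq Y$, its least annotation $(f_{tp},g_{tp})$ is non-increasing in $t\in\mathbb Z$. So at most $2n$ of its blocks are not stationary. Keep these, together with one stationary block far to the left and one far to the right. This proves the claim.

All blocks of the list are guessed in parallel during the same sweep, and their end annotations are compared afterwards. The space used is polynomial. ∎

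### 5.2 Complexity lower bound

The hardness in Theorem 2 separates positive from negative instances. We show that the rate remains hard to determine among positive instances.

**Proposition 18.** *Let $\tau$ be $1$, $\log N$, or $N^{1/d}$ with $d\ge2$. It is PSPACE-hard to distinguish instances of rate $\tau$ from instances of rate $N$.*

The reduction simulates a Turing machine, reading with bad transitions and writing with good ones as in [3]. We include the slow branch to ensure positivity. That branch can overwrite any fixed prefix, so we run periodically spaced copies of the simulation along the whole line. If the machine accepts, these copies enable a game of rate $\tau$. Otherwise the prefix that is entirely won grows at bounded speed. The details are in Appendix C.

Examples 4–6 and 11 realise all the rates. Since PSPACE is closed under complement, Proposition 18 also gives hardness for the rate $N$. Together with Theorem 16 and Proposition 17, this proves Theorem 1.

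## 6 Conclusion and discussion

We have determined the optimal winning time, up to constant factors, of every winnable automaton-defined reachability game for populations. It can be computed within the polynomial space already needed to decide whether the game is winnable. In particular, rates such as $\log\log N$, $\log^2N$ and $N^{2/3}$ never occur.

We made no attempt to optimise the constants, whose dependence on the automaton remains to be studied. The largest $d$ attainable with $n$ states is also not determined: the automata $\mathcal X_d$ give $\Omega(\sqrt n)$, and Theorem 1 gives at most $n+1$. Finally, our proofs rely on the fact that a won position never obstructs a later move. They do not cover concurrent parameterized games on general arenas.

## A Proof of Theorem 12

Fix a $d$-barrier and put $D_0=\mathbb Z_p$. For a finite interval $I=[u,v]$, let
$$H(I)=\mathrm{Cl}_{D_d}\big(\widehat B\cup(\widehat{D_d}\cap I)\big).$$
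Translates of $Y^\pm$ by multiples of $p$ are $D_d$-closed, and so are their intersections. Intersecting all translates of $Y^+$ shows that $\widehat B$ is $D_d$-closed. Intersecting one suitable translate of $Y^+$ with one of $Y^-$ gives a constant $\rho\ge0$, independent of $I$, such that
$$H(I)\subseteq\widehat B\cup\big(\widehat{D_d}\cap[u-\rho,v+\rho]\big). \tag{2}$$
Put $\kappa=2\rho+2\ell$.

**The invariant.** Along a legal sequence, we maintain a finite family of finite intervals of positive integers, called *patches*. Each has a *level* in $[0,d]$. The *content* of a patch $I$ of level $j$ is $(\widehat{D_j}\cap I)\cup H(I)$. It can only grow when $I$ grows or $j$ decreases. We require:

- **(P1)** any two patches are separated by at least $\kappa$ positions;
- **(P2)** exactly one patch has level $0$, and it contains $[1,p]$;
- **(P3)** every won position is in the content of some patch.

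Initially the only patch is $[1,p]$. Let $a_j$ denote the current number of patches of level at most $j$. We now update the family for the next move $\pi$.

**Cutting the move.** By (2) and (P3), $\pi$ follows $G_B$ at all positions at distance more than $\rho$ from every patch. For each patch $[u,v]$, it therefore visits a $B$-recurrent node at a cut in $[v+\rho,v+\rho+\ell]$. Except for the patch of level $0$, it also visits one at a cut in $[u-\rho-\ell-1,u-\rho-1]$.

Cut $\pi$ at these nodes. Each patch is then covered by one *segment* of $\pi$, to which we give the level of the patch. The segment of level $0$ is a prefix of $\pi$. By (P1), these segments do not overlap. The rest of $\pi$ lies in $G_B$. Cut it at every $B$-recurrent node into *free segments*, each of length at most $\ell$, and give them level $d$.

The bad positions of a segment lie in the content of its patch, or in $\widehat B$ if it is free. So a segment of level $j$ is a path of $G_{D_j}$. After its first segment, $\pi$ is thus a path of $G_{D_1}$ that starts at an accessible $B$-recurrent node. By (B1) and Lemma 8, it visits $S$-recurrent nodes infinitely often. Hence every segment other than the first has anchors at both ends, and by (B2) its good positions are in $\widehat{D_1}$.

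**Breaks.** For $1\le i\le d$, an *$i$-break* is a segment of level at least $i$ whose ends lie in different components of $G_{D_i}$. The segments of level at least $i$ form at most $a_{i-1}$ maximal runs of consecutive segments. Each run is a path of $G_{D_i}$, so it changes component fewer than $\ell$ times. Therefore
$$\text{there are at most }\ell a_{i-1}\text{ $i$-breaks.} \tag{3}$$

The *new level* $j'$ of a segment of level $j$ is the least $i$ for which it is an $i$-break, or $j$ if there is no such $i$. Note that $j'\le j$.

All good positions of the segment lie in $\widehat{D_{j'}}$. This is trivial for $j'=0$ and was shown above for $j'=1$. If $j'\ge2$, the segment is not a $(j'-1)$-break, so it is a $D_{j'-1}$-excursion. Its bad positions lie in $\widehat{D_j}\subseteq\widehat{D_{j'}}$, and (B3) applies.

**Updating the patches.** Call a segment *quiet* if it has level $d$ and is not a $d$-break. A quiet segment is a $D_d$-excursion. Its good positions lie in $H(I)$ if it covers a patch $I$, and in $\widehat B$ if it is free, since these sets are closed. It requires no update.

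For every other segment, we make its set of positions a patch, with the new level of the segment. This patch replaces the one covered by the segment, if any. By (2) and the preceding paragraph, (P3) now holds after $\pi$. By (3), at most $(\ell+1)a_{d-1}$ segments are not quiet.

The resulting patches are disjoint. While two consecutive patches are separated by fewer than $\kappa$ positions, replace them by the least interval containing both, with the smaller of the two levels. This restores (P1) and preserves (P2) and (P3).

**Counting.** A new patch of level at most $j$ either replaces a patch of level at most $j$, or comes from an $i$-break with $i\le j$. Merging does not increase $a_j$. So $a_0$ remains $1$, and by (3) one move increases $a_j$ by at most $d\ell a_{j-1}$. By induction,
$$a_j\le(1+d\ell k)^j\quad\text{after $k$ moves.}$$

Let $\Phi=\sum_I(|I|+\kappa)$, summed over all patches. Merging does not increase $\Phi$. A segment that is not quiet adds at most $\kappa$ to $\Phi$ if it covers a patch, and at most $\ell+\kappa$ if it is free. One move thus adds $O(a_{d-1})$, so $\Phi=O(k^d)$ after $k$ moves. By (2) and (P3), at most $\Phi$ positions outside $\widehat B$ are won. ∎

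## B Proof of Proposition 14

We fix a positive instance, a set $B\supseteq S_0$ with its canonical chain, and an integer $d\ge1$. Throughout, $N$ is sufficiently large.

### B.1 Entering and leaving

Let $x$ be an accessible $B$-recurrent node, and let $a\ge p$ be a cut of its class. There is an *entry path* from $q_{\rm init}$ that reaches $x$ at cut $a$ and has its bad positions in $[1,p+\ell]\cup\widehat B$. To build it, take a simple cycle of $G_B$ at $x$, of length $\lambda\le\ell$. Reach $x$ at the cut in $[p,p+\lambda)$ that is congruent to $a$ modulo $\lambda$, and then loop.

**Claim 19.** *There is a constant $C\ge p+\ell$ such that every positive $m\in\widehat{D_1}$ can be won in at most $C$ moves, once $[1,C]$, $\widehat{S_0}$ and $\widehat B\cap[1,m+C]$ are won.*

*Proof.* The set $D_1$ is obtained from $B$ by adding classes one at a time. We prove the claim for each intermediate set $X$, enlarging $C$ at every step. It is trivial for $X=B$.

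Suppose that a class $c$ is added to $X$. There is a path $\gamma$ of $G_X$, from an accessible $B$-recurrent node to an $S_0$-recurrent node, with a good edge of class $c$. Let $m>p+|\gamma|$ have class $c$, and place $\gamma$ so that this edge is at position $m$. The bad positions of $\gamma$ are at most $|\gamma|$ positions of $\widehat X\cap[1,m+|\gamma|]$. Win them using the induction hypothesis. Then play the move consisting of an entry path, $\gamma$, and a cycle of $G_{S_0}$ repeated forever. Smaller values of $m$ are covered by enlarging $C$. ∎

The *frame* is the set
$$[1,C]\ \cup\ \widehat{S_0}\ \cup\ (\widehat B\cap[1,4N])\ \cup\ (\widehat{D_1}\cap(3N,3N+2\ell]).$$
By Lemma 8 and Claim 19, its cost is at most $b(4N)+O(1)$. **From now on we assume that the frame is won.** Each position of $\widehat{D_1}\cap[1,3N]$ then costs $O(1)$ further moves.

Consider a placed path between two anchors that lies between cuts $p$ and $3N$. It extends to a move whose additional bad positions are in the frame. On the left, we use an entry path. On the right, we loop on a simple cycle of $G_B$ until a cut in $[3N,3N+\ell)$. We then follow a shortest path of $G_{D_1}$ to an $S_0$-recurrent node, and loop in $G_{S_0}$ forever.

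### B.2 Spreading from a half-line

**Claim 20.** *There is a constant $w_0$ with the following property. For all large $s$, some $D_d$-derivation from $\widehat B\cup(\widehat{D_d}\cap[-w_0,w_0])$ has $O(s)$ excursions, lies between cuts $-2s$ and $2s$, and yields $\widehat{F_d^+}\cap[0,s]$. The same holds for $\widehat{F_d^-}\cap[-s,0]$.*

*Proof.* The two statements are mirror images, so we treat $F=F_d^+$. Note that $B\subseteq F\subseteq D_d$. Let $Y_0=\widehat B\cup(\widehat{D_d}\cap(-\infty,0])$. Choose a multiple $r\ge0$ of $p$ beyond which $Y_d^+$ agrees with $\widehat F$.

Take a derivation $\Delta_1$ from $Y_0$ that yields $\widehat F\cap[0,r+2p^2]$. Prolong each of its excursions at both ends by cycles of $G_B$, so that each covers $J=(r,r+p^2]$. All bad positions of $\Delta_1$ belong to $Y_d^+$. So the part of each excursion over $J$ is a path of $G_F$.

Apply (1) to the matrix of paths of $G_F$ of length $p$ starting in class $0$. For every $t\ge2$, it lets us replace the part over $J$ by a path of $G_F$ of length $tp^2$ with the same ends. Do this in every excursion, translating the part to the right of $J$ by $(t-1)p^2$. The result is a sequence $\Delta_t$ of $D_d$-excursions.

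The sequence $\Delta_t$ is a derivation from $Y_0\cup(\widehat F\cap(r,r+tp^2])$. Indeed, nothing changes to the left of $J$, and the bad positions of the stretched parts belong to this set. A bad position to the right of $J$ was in $\widehat B$ or was good in an earlier excursion, and translation preserves both properties. Moreover, $\Delta_t$ yields $\widehat F\cap(r+tp^2,r+(t+1)p^2]$.

Consequently, $\Delta_1\Delta_2\cdots\Delta_t$ is a derivation from $Y_0$ that yields $\widehat F\cap[0,tp^2]$. It has $t|\Delta_1|$ excursions. It lies between cuts $-w_0$ and $w_0+tp^2$, where $w_0$ depends only on $\Delta_1$. Take $t=\lceil s/p^2\rceil$. ∎

### B.3 Playing derivations in parallel

Let $\Lambda=\ell!$, a multiple of the length of every simple cycle of the cylinder. Put $K=\max(w_0,(\ell+1)\Lambda)$.

**Claim 21.** *Consider any number of $D_j$-excursions, placed from left to right between cuts $p$ and $3N$, whose bad positions are won. Suppose that between consecutive excursions there is an interval of $K$ positions on which $\widehat{D_j}$ is won. Then $\ell\Lambda$ moves win all their good positions.*

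*Proof.* Group the excursions by their first node and their first cut modulo $\Lambda$. We join each group into one move.

Let $\gamma,\gamma'$ be consecutive in a group. Say that $\gamma$ goes from $x$ to $y$ and ends at cut $e$, and that $\gamma'$ starts at cut $a$. Then $a-e\equiv-|\gamma|\pmod\Lambda$. There is a path $\beta$ from $y$ to $x$ in $G_{D_j}$. The path $\beta(\gamma\beta)^{\Lambda-1}$ also goes from $y$ to $x$, and its length is congruent to $-|\gamma|$. A shortest path $\beta'$ of $G_{D_j}$ with these two properties has length less than $\ell\Lambda$.

Let $(u,u+K]$ be an interval between $\gamma$ and $\gamma'$ on which $\widehat{D_j}$ is won. After $\gamma$, loop at $y$ in $G_B$ for a multiple of $\Lambda$ steps, until a cut in $[u,u+\Lambda)$. Follow $\beta'$, which fits in $(u,u+K]$. We are now at $x$, at a cut congruent to $a$ modulo $\Lambda$, and we loop in $G_B$ until cut $a$. Every bad position used is won. Finally, extend the joined path to a move as in Section B.1. ∎

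For each $j\le\max(d,n+1)$, fix a $D_j$-derivation $E_j$ from $\widehat B$ that yields $\widehat{D_{j+1}}\cap[-K,K]$. Choose $w\ge K$ such that all these derivations lie between cuts $-w$ and $w$, and put $L=w+p$. For a positive multiple $s$ of $p$, define
$$\Gamma_j(s)=\widehat{D_j}\cap\bigcup_{z\in s\mathbb Z\cap[L,N]}[z-K,z+K].$$

**Claim 22.** *Let $s\in[w,N]$ be a multiple of $p$, and suppose that $\Gamma_j(s)$ is won. Let $\Delta$ be a sequence of $D_j$-excursions between cuts $-2s$ and $2s$. Let $V\subseteq[L,N]$ be a set of multiples of $p$ at pairwise distance at least $s$. Suppose that for each $z\in V$, the translate $\Delta+z$ lies to the right of cut $p$ and is a derivation from the set of won positions. Then $O(|\Delta|)$ moves win the good positions of all these translates.*

*Proof.* All translates end by cut $N+2s\le3N$. Split $V$ into seven sets, each with pairwise distances at least $7s$. Let $z<z'$ belong to one of them. There is a multiple $u$ of $s$ in $[z+3s,z+4s)\subseteq[L,N]$. The interval $(u,u+K]$ lies between $\Delta+z$ and $\Delta+z'$, and $\widehat{D_j}$ is won on it. Now take the excursions of $\Delta$ in order, and apply Claim 21 to the translates of each. This uses at most $7\ell\Lambda|\Delta|$ moves. ∎

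Let $p\mid s'\mid s$ with $s\in[w,N]$. Split $s'\mathbb Z\cap[L,N]$ into $s/s'$ progressions of difference $s$, and apply Claim 22 to each with $\Delta=E_j$. We obtain:
$$\text{once }\Gamma_j(s)\text{ is won, }O(s/s')\text{ further moves win }\Gamma_{j+1}(s'). \tag{4}$$
The constant depends on none of $s$, $s'$ and $N$.

### B.4 End of the proof

*Item 1.* Let $s$ be the largest number of the form $p2^h$ that is at most $N$. The set $\Gamma_{n+1}(s)$ has at most $2K+1$ positions, all in $\widehat{D_1}$, so it costs $O(1)$ moves. Since $D_{n+2}=D_{n+1}$, (4) lets us halve $s$ in $O(1)$ moves. After $O(\log N)$ halvings we have $w\le s<2w$. One more use of (4) wins $\Gamma_{n+1}(p)$ in $O(1)$ moves. As $K\ge p$, this set contains $\widehat{D_{n+1}}\cap[L,N]$. The interval $[1,L]$ has constant cost. Adding the cost of the frame proves item 1.

*Item 2.* Let $k=\lceil N^{1/(d+1)}\rceil$ and $s_j=pk^{d+1-j}$ for $1\le j\le d$. For large $N$, all the $s_j$ lie in $[w,N]$. The set $\Gamma_1(s_1)$ has $O(k)$ positions, so it costs $O(k)$ moves. Using (4) $d-1$ times, we win $\Gamma_d(s)$ in $O(k)$ further moves, where $s=s_d=pk$.

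Apply Claim 22 to the derivation of Claim 20, with $V=s\mathbb Z\cap[3s,N]$. The positions that its translates require lie in the frame or in $\Gamma_d(s)$, because $K\ge w_0$. So $O(k)$ moves win $\widehat{F_d^\pm}\cap[3s,N-s]$. By Lemma 7, $[1,3s]$ also costs $O(k)$ moves. Since $N-s\ge N/2$ for large $N$, replacing $N$ by $2N$ proves item 2. ∎

## C Proof of the complexity lower bound

We prove Proposition 18. Let $\mathcal X$ be the automaton of rate $\tau$ from Example 4, 5 or 6. In each case it contains the slow branch. Write $T_{\mathcal X}$ for its function $T$.

We reduce from acceptance by a deterministic Turing machine $\mathcal M$ with a given input and a space bound $s$ in unary. By adding a clock, we may assume that $\mathcal M$ halts. Write its run as $\#c_0\#c_1\cdots\#c_h$. Each configuration $c_i$ has $s$ letters, one of which, the *head letter*, also records the state. Choose $t$, polynomial in the input size, so that this word has length at most $2^t$. Let $\Pi\ge2^t$ be the product of the first $t$ primes.

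**Tracks and rules.** Divide $\mathbb Z$ into cells of $g$ consecutive positions, cell $1$ being $[1,g]$. A cell has one *special* track. Its other tracks are *ordinary*: one for each possible letter of the run, one for each of the $t$ primes, and one called *go*. The *seeds* are the positions on the track of a prime, in the cells whose index is divisible by that prime.

A rule derives one position from finitely many others. We use the following rules, at every cell $i$.

- *Start.* From all $t$ prime tracks of cell $i$, derive the letters of $\#c_0$ in cells $i,\dots,i+s$.
- *Step.* Let $1\le a\le s$ and $0\le e\le s$. From $\#$ in cell $i$, a non-halting head letter in cell $i+a$, and a letter $\gamma$ in cell $i+e$, derive in cell $i+s+1+e$ the letter that replaces $\gamma$ after one step of $\mathcal M$. The separator is replaced by itself. We include only premises consistent with a configuration.
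- *Go.* From an accepting head letter in cell $i$, derive *go* in cell $i$. From *go* in cell $i$, derive every ordinary track of cells $i-1$ and $i+1$.

Up to translation there are polynomially many rules. Each involves a window of whole cells with at most $R$ positions, where $R\ge g$ is polynomial. No rule has its conclusion among its premises.

Let $Y$ be the closure of the seeds under the rules. The start and step rules write one copy of the run at each multiple of $\Pi$, and these copies are disjoint. If $\mathcal M$ accepts, $Y$ therefore contains every ordinary position. Otherwise $Y$ contains no position of the track *go*.

**The automaton.** It has the following branches.

1. The slow branch, which makes the instance positive.
2. For each prime, a cycle that is good at the seeds of that prime and neutral elsewhere.
3. For each rule, a state with two cycles. One is neutral and skips a cell. The other covers the window of the rule: it is bad at the premises, good at the conclusion, and neutral elsewhere.
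4. A copy of $\mathcal X$ in which every transition becomes a path covering one cell. This path is bad on the ordinary tracks and has the original label on the special track.

The automaton can be built in polynomial time. One move of type 3 can apply its rule in any finite or infinite family of disjoint windows of positive positions.

**If $\mathcal M$ accepts.** Take a finite derivation, from the seeds, of the ordinary positions in cells $1,\dots,\Pi$. Translate it by all sufficiently large multiples of $\Pi$ cells. Each of its rule applications can be carried out in all translates by boundedly many moves. The slow branch wins the remaining finite prefix. So finitely many moves win all ordinary positions. Moves of type 4 then give
$$T(gN)\le T_{\mathcal X}(N)+O(1).$$

Conversely, restrict a legal sequence to the special track, and discard the moves that have no good position there. The remaining moves have type 1 or 4. Their restrictions are label sequences of moves of $\mathcal X$, because $\mathcal X$ contains the slow branch, and they form a legal sequence. Hence $T(gN)\ge T_{\mathcal X}(N)$. By Theorem 16, the rate is $\tau$.

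**If $\mathcal M$ rejects.** We show by induction that, after $k$ moves of a legal sequence, the won positions lie in $Y\cup[1,Rk]$. Consider the next move.

- A move of type 1 that wins a position $m$ needs all of $[1,m-1]$ to be won. Since $Y$ omits the track *go*, we have $m\le Rk+g$.
- A move of type 2 wins only seeds.
- A move of type 3 wins a position outside $Y$ only through a premise outside $Y$. That premise is at most $Rk$, so the conclusion is at most $R(k+1)$.
- A move of type 4 is not legal, since it is bad on the entire track *go*.

This proves the invariant. It follows that $T(N)=\Omega(N)$, and by Theorem 16 the rate is $N$. ∎
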